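# Fast-forwarding Hamiltonian dynamics with the Nyström method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rudi et al. used the Nyström method to simulate classically the Hamiltonians that are row-sparse, row-searchable and of small trace or Frobenius norm. We ask how many queries a *quantum* computer needs for the same Hamiltonians, and determine the answer up to factors polynomial in the number of qubits. For an $N\times N$ positive semidefinite matrix with $s$ non-zero entries per row it is $\min\{\tau,\,s^{1/3}\tau^{2/3},\,s^{3/4}\tau^{1/2},\,sN\}$, where $\tau=t\operatorname{Tr}H$. For a Hermitian matrix it is $\min\{\tau,\,(s\tau)^{2/3},\,sN\}$, where $\tau=t\|H\|_F$. In particular, every sparse row-searchable density matrix can be exponentiated with about $\sqrt t$ queries, whereas earlier quantum algorithms need order $t$ in the worst case. The algorithm learns a Nyström approximation classically and spends quantum queries only on the residual. The lower bounds rest on a direct-sum theorem for Gram matrices.

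## 1 Introduction

Simulating a general sparse Hamiltonian for time $t$ takes $\Omega(t)$ quantum queries. This is the no-fast-forwarding theorem [BACS07]. The known exceptions typically have algebraic structure, such as commuting terms or free fermions [AA17, GSS21].

Rudi, Wossnig, Ciliberto, Rocchetto, Pontil and Severini [RWC+20] studied a class with no such structure. Their Hamiltonians are row-sparse, have small trace or Frobenius norm, and have rows that can be sampled by weight. They showed that a classical computer simulates them in polynomial time, by replacing $H$ with an approximation built from a few columns.

We ask what the quantum complexity of this class is, and in particular whether it can be fast-forwarded. A classical algorithm needs an approximation $\widehat H$ with error about $1/t$, because it discards $H-\widehat H$. A quantum algorithm can stop at a much coarser approximation and simulate the remainder. We show that this combination is sublinear in $t$ and optimal.

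### 1.1 Results

Let $H$ act on $n=\log_2N$ qubits. We make the two assumptions on $H$ of [RWC+20], and treat the corresponding procedures as black boxes that can be called in superposition.

1. $H$ is *row-computable*. Each row has at most $s$ non-zero entries, and we can query their positions and the value of any entry. We allow every $s\le N$.
2. $H$ is *row-searchable*. We can query the total weight of the rows whose index has a given binary prefix. The weight of a row is its diagonal entry in the positive semidefinite (PSD) case, and its squared norm in the general case.

The task is to apply $e^{\mathrm iHt}$ to an arbitrary input state.

**Theorem 1 (Informal statement of the main result).** *At constant error, and up to factors polynomial in $n$, the quantum query complexity of this task is*
$$\min\{\tau,\ s^{1/3}\tau^{2/3},\ s^{3/4}\tau^{1/2},\ sN\}\quad\text{for PSD }H\text{ with }t\operatorname{Tr}H\le\tau,$$
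$$\min\{\tau,\ (s\tau)^{2/3},\ sN\}\quad\text{for Hermitian }H\text{ with }t\|H\|_F\le\tau .$$

The term $sN$ is the cost of reading the whole matrix. Below that cost, a PSD Hamiltonian passes through three regimes. The exponent of time is $1$ until $\tau=s$, then $2/3$ until $\tau=s^{5/2}$, and $1/2$ afterwards. For Hermitian matrices, fast-forwarding begins at $\tau=s^2$. All the algorithms that are sublinear in $\tau$ depend polylogarithmically on the precision.

The square root has a simple origin. If $\operatorname{Tr}H=1$, the Nyström approximation from $M$ columns leaves a residual of norm about $1/M$. Evolution under the known part costs no queries, so for constant $s$ the total is about $M+t/M$. Obtaining the right powers of $s$ takes more care, because the residual is not sparse.

The main difficulty is the lower bound in the middle regime. Our hard instances there are built from low-rank Gram matrices, in which each hidden bit influences a whole row. We show that these extra entries save a quantum algorithm at most a logarithmic factor.

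### 1.2 Applications and outlook

Theorem 1 has three consequences for the implementation of $e^{\mathrm i\rho t}$, where $\rho$ is a density matrix.

- For an arbitrary $\rho$ given only by its entries, the complexity is $\widetilde\Theta(N^{1/3}t^{2/3})$ throughout $N\le t\le N^{5/2}$.
- For sparse $\rho$, row-searchability can be replaced by $\widetilde O(\sqrt t)$ copies of $\rho$. Copies alone require $\Theta(t^2)$ [LMR14, KLL+17].
- For sparse $\rho$, a classical algorithm needs a nearly linear number of queries, even for one amplitude.

Our results concern queries, as does the no-fast-forwarding theorem. We do not claim a sublinear number of gates, since evolving under the learned matrix takes gates that we do not count. We leave open the best gate complexity, and whether fast-forwarding survives without any sampling access.

### 1.3 Related work

#### 1.3.1 Quantum approximation of matrix exponentials

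The best general bound for sparse simulation at constant error is $O(t\sqrt s\,\|H\|_{1\to2})$, where $\|H\|_{1\to2}$ is the largest row norm. Low [Low19] obtained it up to a subpolynomial factor, which was removed by Li and Wang [LW26], by Low [Low26], and by Berry, Rawat, Simon and Low [BRSL26]. The cost is $\widetilde O(t\|H\|_F)$ given a data structure that also prepares every row as a state [CGJ19]. For a density matrix it is $O(t)$ given a circuit that prepares a purification [LC19]. All these bounds are linear in $t$.

Removing a known term from the cost is the idea of interaction-picture simulation [LW18]. Our simulation primitive in Section 3 is the Cayley-transform construction of [LW26, Low26, BRSL26], which builds on [BJY24, CGWZ26]. We add a known term and non-uniform weights, and include a proof for that reason.

#### 1.3.2 Nyström methods and query lower bounds

The Nyström method entered machine learning through [WS01]. We use the error bound of [RWC+20] unchanged. Later classical simulation algorithms, such as [BT24], allow dense matrices and remain superlinear in $t$.

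The usual no-fast-forwarding instance is a weighted path [BACS07]. It has constant sparsity, so it cannot detect the dependence on $s$ in Theorem 1. Our progress measure is in the spirit of the subspace and recording methods [Amb10, Zha19], and we use dimension counting as in [FGGS99]. Planted eigenvectors and row-by-row accounting of queries appear in [CGW24], for a different problem.

### 1.4 Organization

Section 2 fixes the model, and Section 3 gives the simulation primitive. Sections 4 and 5 treat PSD and Hermitian matrices. Section 6 proves the matching lower bounds. Section 7 covers density matrices.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The norm $\|\cdot\|_\infty$ is the largest absolute entry of a vector, or the largest absolute row sum of a matrix. The $i$-th row of $R$ is $R_i$, and $\mathbf 1$ is the all-ones vector. Tildes hide factors polynomial in $n$ and $\log(1/\epsilon)$.

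Let $w_i=H_{ii}$ in the PSD problem and $w_i=\|H_i\|^2$ in the Hermitian problem. Put $p_i=w_i/\sum_jw_j$. A *query* is a possibly controlled or inverted call to one of
$$|i,j,z\rangle\mapsto|i,j,z\oplus H_{ij}\rangle,\qquad |i,l\rangle\mapsto|i,\pi_i(l)\rangle,\qquad |\beta,z\rangle\mapsto\Big|\beta,\ z\oplus\!\!\sum_{i\text{ has prefix }\beta}\!\!w_i\Big\rangle .$$
These are the entry, position and weight oracles. Here $\pi_i$ is a permutation of the indices whose first $s$ values include the support of $H_i$. The first two oracles form the standard sparse model [LW26]. Numbers come from a known finite set and are encoded exactly.

An object is *known* if it is determined by the parameters and by earlier classical queries. Known unitaries are free. Error is measured in diamond norm.

One query reveals $\sum_jw_j$. Descending the prefix tree, $O(n)$ queries produce a sample from $p$, or the state $\sum_j\sqrt{p_j}|j\rangle$ [GR02]. Reading a row takes $2s$ queries, so $2sN$ queries always suffice. When $\tau>N^3$, the term $sN$ is the smallest in Theorem 1. In the upper bounds we may therefore assume $\log\tau=O(n)$.

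## 3 From row-searchability to simulation of a residual

Each of our algorithms writes $H=G+R$ with $G$ known. This section bounds the cost of the simulation in terms of $R$ alone.

**Definition 1.** A *$(\Gamma,\xi)$-encoding* of a Hermitian matrix $R$ consists of a known isometry $J:\mathbb C^N\to\mathcal K$ and a Hermitian operator $X$ on $\mathcal K$ such that
$$R=\Gamma J^*XJ,\qquad J^*X^2J\preceq I,\qquad\|X\|\le\xi .$$
We require that the controlled unitary $C=(I+\mathrm iX)(I-\mathrm iX)^{-1}$ and its inverse cost $O(n)$ queries.

**Lemma 1.** *Let $R$ be Hermitian, with each $R_{ij}$ a known function of $i$, $j$ and $H_{ij}$.*

*(a) Suppose that $\|R_i\|\le\eta$ for all $i$. Suppose also that the support of $R$ lies in a known pattern with at most $d$ positions per row, or that it lies in the support of $H$ and $d=s$. Then $R$ has a $(\eta\sqrt d,\sqrt d)$-encoding.*

*(b) Suppose that $\|R_i\|^2\le\Gamma^2p_i$ and $|R_{ij}|\le\xi\Gamma\sqrt{p_ip_j}$ for all $i,j$. Then $R$ has a $(\Gamma,\xi)$-encoding.*

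*(c) Encodings of $R'$ and $R''$ with parameters $(\Gamma',\xi)$ and $(\Gamma'',\xi)$ give a $(\Gamma'+\Gamma'',\xi)$-encoding of $R'+R''$.*

*Proof.* Given distributions $q_i$ with $q_i(j)>0$ whenever $R_{ij}\ne0$, put
$$J_0|i\rangle=\sum_j\sqrt{q_i(j)}\,|i,j\rangle,\qquad X_0=\sum_{R_{ij}\ne0}\frac{R_{ij}}{\Gamma\sqrt{q_i(j)q_j(i)}}\,|i,j\rangle\langle j,i| .$$
Then $\Gamma J_0^*X_0J_0=R$. The matrix $J_0^*X_0^2J_0$ is diagonal, with $i$-th entry $\sum_j|R_{ij}|^2/(\Gamma^2q_j(i))$. The norm of $X_0$ is the largest modulus of its coefficients.

For (a), let $q_i$ be uniform on the listed positions of row $i$, so that $q_i(j)\ge1/d$ there. For (b), let $q_i=p$. In both cases the required bounds follow.

The operator $X_0$ is block diagonal on the pairs $\{|i,j\rangle,|j,i\rangle\}$. To apply its Cayley transform, query the entry and weights of the unordered pair, rotate, and uncompute. Finally, $J_0=UJ$, where $J|i\rangle=|i,0\rangle$ and $U$ is a unitary costing $O(n)$ queries. Take $X=U^*X_0U$.

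For (c), put $\Gamma=\Gamma'+\Gamma''$, $X=X'\oplus X''$ and $J\psi=\sqrt{\Gamma'/\Gamma}\,J'\psi\oplus\sqrt{\Gamma''/\Gamma}\,J''\psi$. ∎

**Lemma 2.** *Let $G$ be a known Hermitian matrix, and let $R$ have a $(\Gamma,\xi)$-encoding. Then $e^{\mathrm i(G+R)t}$ can be implemented to error $\epsilon$ with either of the query counts*
$$\text{(a)}\ \ O\big(n(1+t\Gamma)/\epsilon^2\big),\qquad\text{(b)}\ \ O\big(n(1+t\Gamma+\xi)\log^2(2/\epsilon)\big).$$

*Proof.* **One time step.** Let $m$ be a large integer and $\delta=t\Gamma/(2m)$. Let $S$ be the reflection of $\mathbb C^N\oplus\mathcal K$ about the known subspace $\{c\oplus\sqrt\delta Jc\}$. For $|z|<1$ or $z=1$, define
$$Y(z)=J^*(I-zC)(I+zC)^{-1}J .$$
Its Hermitian part is PSD, and $Y(1)=-\mathrm iR/\Gamma$. Given $\psi$, put $c=(I+\delta Y)^{-1}\psi$ and $v=2\sqrt\delta(I+zC)^{-1}Jc$. Then
$$S(\psi\oplus zCv)=(I-\delta Y)c\oplus v. \tag{1}$$
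Indeed, the sum of the input and the claimed output is $2(c\oplus\sqrt\delta Jc)$, which lies in the subspace. Their difference $2\delta Yc\oplus(zC-I)v$ is orthogonal to it.

**All steps with one call to $C$.** Define $V$ on $\mathbb C^N\oplus\mathcal K^{\oplus m}$ as follows. First apply $I\oplus C^{\oplus m}$, which is one controlled call. Then, for $j=1,\dots,m$, apply $S$ to $\mathbb C^N$ and the $j$-th copy of $\mathcal K$, followed by $e^{\mathrm iGt/m}$ on $\mathbb C^N$. By (1), for each $\psi$ there is a vector $v\in\mathcal K^{\oplus m}$ with
$$V(\psi\oplus zv)=F(z)\psi\oplus v,\qquad F(z)=\big[e^{\mathrm iGt/m}(I-\delta Y(z))(I+\delta Y(z))^{-1}\big]^m. \tag{2}$$
As $m\to\infty$, the unitary $F(1)$ tends to $e^{\mathrm i(G+R)t}$, at a rate depending only on $t$, $\|G\|$ and $\Gamma\ge\|R\|$. Increasing $m$ costs no queries, so it suffices to implement $F(1)$.

For $|z|<1$, equation (2) gives $\|F(z)\|\le1$. Solving it for $v$ gives $F(z)=\sum_kF_kz^k$, where $F_0=V_{00}$ and $F_k=V_{01}V_{11}^{k-1}V_{10}$ in terms of the blocks of $V$.

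**Part (a).** Map a unit vector $\psi$ to $K^{-1/2}(\psi,\dots,\psi)\oplus0$ in $(\mathbb C^N)^{\oplus K}\oplus\mathcal K^{\oplus m}$. Apply $V$ to each copy of $\mathbb C^N$ in turn, always with the same last summand. Then undo the uniform superposition.

Had the last summand started as $K^{-1/2}v$, with $v$ from (2) at $z=1$, the result would be exactly $F(1)\psi\oplus K^{-1/2}v$. Each of the $m$ components of $v$ has the form $\sqrt\delta(I-\mathrm iX)Jc$ with $\|c\|\le1$. Hence $\|v\|^2\le2m\delta=t\Gamma$. The circuit therefore has operator-norm error at most $2\sqrt{t\Gamma/K}$, which proves (a).

**Part (b).** In the same circuit, copy $j\in\{0,\dots,K-1\}$ is left in the state $K^{-1/2}F_{\le j}\psi$, where $F_{\le j}=F_0+\dots+F_j$. So the top-left block of the circuit is $\bar F_K=\frac1K\sum_{j<K}F_{\le j}$.

Let $\zeta=1/(8(1+t\Gamma+\xi))$. With $y=(1-z)/(1+z)$, we have the identity of rational functions
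$$Y(z)=Y(1)+y\,J^*(I+X^2)^{1/2}(I-\mathrm iyX)^{-1}(I+X^2)^{1/2}J .$$
For $|z-1|\le\zeta$ it gives $\|Y(z)-Y(1)\|\le4\zeta$. Each factor in (2) is then within $11\delta\zeta$ of a unitary, so $\|F(z)\|\le e^{11m\delta\zeta}\le2$. The rational function $F$ is thus bounded by $2$, and has no poles, on $\mathcal D=\{|z|\le1\}\cup\{|z-1|\le\zeta\}$. By the residue theorem,
$$F(1)-F_{\le j}=\frac1{2\pi\mathrm i}\oint_{\partial\mathcal D}\frac{F(z)}{(z-1)z^{j+1}}\,dz .$$

Let $h=\lceil5/\zeta\rceil$, and let $\nu$ be a sum of $q\ge1$ independent uniform elements of $\{0,\dots,h-1\}$. On $\partial\mathcal D$ we have $1\le|z|\le9/8$ and $|z-1|\ge\zeta$, so
$$|\mathbb Ez^{-\nu}|\le\Big(\frac{2|z|}{h|z-1|}\Big)^q\le\frac{2^{-q}\zeta}{|z-1|}.$$
Integrating gives $\|F(1)-\mathbb EF_{\le\nu}\|=O(2^{-q})$.

If $\nu'$ is the sum of the first $q-1$ variables, then
$$\mathbb EF_{\le\nu}=h^{-1}\,\mathbb E\big[(\nu'+h)\bar F_{\nu'+h}-\nu'\bar F_{\nu'}\big].$$
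This is a combination of blocks $\bar F_K$ with $K\le qh$, and its coefficients have absolute sum at most $2q$. Running the circuits in superposition over $K$ gives the block $\mathbb EF_{\le\nu}/(2q)$ with $qh$ calls. Robust oblivious amplitude amplification [GSLW19] removes the factor $2q$ in $O(q)$ rounds, leaving error $2^{-\Omega(q)}$. Take $q=O(\log(2/\epsilon))$. ∎

## 4 Algorithm for PSD row-searchable matrices

Rescale so that $\operatorname{Tr}H=1$ and $t\le\tau$. Then $p_i=H_{ii}$.

**Algorithm 1.**

1. Sample $M$ indices independently from $p$ and read the corresponding columns $A$. Let $B$ be the principal submatrix on these indices. Form $\widehat H=AB^+A^*$, where $B^+$ is the pseudoinverse.
2. In the *plain* variant, set $G=\widehat H$. In the *thresholded* variant, obtain $G$ from $\widehat H$ by erasing all entries of modulus at most $\theta$.
3. Apply Lemma 2(b) to $G$ and $R=H-G$.

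**Theorem 2 (Fast-forwarding PSD matrices).** *Let $\tau\ge1$ and $0<\epsilon\le1/2$. If $H\succeq0$ and $t\operatorname{Tr}H\le\tau$, then $e^{\mathrm iHt}$ can be implemented to error $\epsilon$ with*
$$\widetilde O\big(\min\{\tau,\ s^{1/3}\tau^{2/3},\ s^{3/4}\tau^{1/2},\ sN\}\big)$$
*queries.*

We need two lemmas. The first is the Nyström error bound. The second shows that thresholding restores sparsity while keeping the rows of the residual small.

**Lemma 3 ([RWC+20, Lemmas 2 and 3]).** *Let $\eta,\delta\in(0,1]$. For some $M=O(\eta^{-1}\log\frac2{\eta\delta})$, with probability at least $1-\delta$, the matrix $E=H-\widehat H$ satisfies $0\preceq E\preceq H$ and $\|E\|\le\eta$.*

**Lemma 4.** *Suppose $\|E\|\le\eta$ and $\theta=\eta/\sqrt s$. In the thresholded variant, $G$ has at most $2s$ non-zero entries per row, and $\|R_i\|\le2\eta$ for all $i$.*

*Proof.* If $G_{ij}\neq0$ and $H_{ij}=0$, then $|E_{ij}|>\theta$. Since $\|E_i\|\le\eta$, this happens at most $s$ times in a row. This proves the first claim.

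If $G_{ij}\ne0$, then $R_{ij}=E_{ij}$. Otherwise $R_{ij}=H_{ij}$ and $|H_{ij}|\le|E_{ij}|+\theta$. So $|R_{ij}|\le|E_{ij}|+\theta$ on the support of $H$, and $|R_{ij}|\le|E_{ij}|$ off it. Hence $\|R_i\|\le\eta+\theta\sqrt s=2\eta$. ∎

*Proof of Theorem 2.* Take $\delta=\epsilon/4$ and simulate to error $\epsilon/2$. The failure event of Lemma 3 adds at most $\epsilon/2$ to the error, and we cap the number of queries at the bounds below. We may therefore assume that the conclusion of Lemma 3 holds.

In the plain variant $R=E$, and
$$\|E_i\|^2=(E^2)_{ii}\le\eta E_{ii}\le\eta p_i,\qquad|E_{ij}|\le\sqrt{E_{ii}E_{jj}}\le\sqrt{p_ip_j}.$$
Thus the diagonal of $H$ controls the row norms of the residual, and Lemma 1(b) gives a $(\sqrt\eta,1/\sqrt\eta)$-encoding.

If no columns are read, then $\widehat H=0$ and these inequalities hold with $\eta=1$. The cost is $\widetilde O(\tau)$. In general the cost is $\widetilde O(s/\eta+\tau\sqrt\eta)$. For $\tau\ge s$, the choice $\eta=(s/\tau)^{2/3}$ gives $\widetilde O(s^{1/3}\tau^{2/3})$.

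In the thresholded variant, split $R$ into its entries on the support of $G$ and the rest. The first part has a known pattern. The second lies in the support of $H$. By Lemma 4 and Lemma 1(a, c), $R$ has an $(O(\eta\sqrt s),\sqrt{2s})$-encoding. The cost is $\widetilde O(s/\eta+\tau\eta\sqrt s)$. For $\tau\ge\sqrt s$, the choice $\eta=s^{1/4}\tau^{-1/2}$ gives $\widetilde O(s^{3/4}\tau^{1/2})$.

For $\tau<s$ the minimum in the theorem is $\tau$, so all cases are covered. ∎

## 5 Algorithm for row-searchable Hermitian matrices

Rescale so that $\|H\|_F=1$ and $t\le\tau$. Call row $i$ *heavy* if $\|H_i\|^2>1/M$.

**Algorithm 2.**

1. Find the heavy rows by descending the prefix tree, abandoning each prefix of weight at most $1/M$.
2. Read these rows. Let $G$ agree with $H$ on the heavy rows and columns and vanish elsewhere.
3. Apply Lemma 2(b) to $G$ and $R=H-G$.

**Theorem 3 (Fast-forwarding Hermitian matrices).** *Let $\tau\ge1$ and $0<\epsilon\le1/2$. If $t\|H\|_F\le\tau$, then $e^{\mathrm iHt}$ can be implemented to error $\epsilon$ with $\widetilde O(\min\{\tau/\epsilon^2,\ (s\tau)^{2/3},\ sN\})$ queries.*

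*Proof.* Fewer than $M$ prefixes of each length survive, so the first two steps take $O(1+(n+s)M)$ queries. The support of $R$ lies in that of $H$, and its rows have norm at most $M^{-1/2}$. Lemma 1(a) gives a $(\sqrt{s/M},\sqrt s)$-encoding. With $M=(\tau^2/s)^{1/3}$, which need not be an integer, the total is
$$\widetilde O\big(sM+\tau\sqrt{s/M}+\sqrt s\big)=\widetilde O\big((s\tau)^{2/3}\big).$$

For the first term, take $G=0$ instead. Since $\|H_i\|^2=p_i$, Lemma 1(b) gives a $(1,\xi)$-encoding of $H$ for some finite $\xi$. Apply Lemma 2(a), which does not use $\xi$. ∎

## 6 Matching lower bounds

The next theorem, together with Theorems 2 and 3, is the formal version of Theorem 1.

**Theorem 4 (Optimality).** *Let $N\ge16$, $5\le s\le N$ and $\tau\ge1$. Implementing $e^{\mathrm iHt}$ to error $1/100$ requires, in the worst case,*

*(a) $\widetilde\Omega(\min\{\tau,\ (s\tau)^{2/3},\ sN\})$ queries for Hermitian $H$ with $t\|H\|_F\le\tau$;*

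*(b) $\widetilde\Omega(\min\{\tau,\ s^{1/3}\tau^{2/3},\ s^{3/4}\tau^{1/2},\ sN\})$ queries for PSD $H$ with $t\operatorname{Tr}H\le\tau$.*

The hard Hamiltonians have an almost flat eigenvector, whose eigenvalue responds to every hidden bit. Lemma 5 controls this response. Lemma 6 shows that an algorithm which follows it must pay for nearly every bit.

Let $P$ be a symmetric stochastic $D\times D$ matrix, and suppose that
$$\sum_{k\ge0}\|P^k-\mathbf 1\mathbf 1^\top/D\|_\infty\le\mu. \tag{3}$$

**Lemma 5.** *Let $\Lambda>0$ and $0<\gamma\le1/4$. Let $Z$ be real symmetric with*
$$\|Z\|_\infty\le\frac{\Lambda}{8\mu},\qquad\|Z\mathbf 1\|_\infty\le\frac{\gamma\Lambda}{2\mu}.$$
*Then $\Lambda P+Z$ has an eigenvector $\mathbf 1+y$ with $y\perp\mathbf 1$ and $\|y\|_\infty\le\gamma$. For two such matrices $Z,Z'$, the corresponding eigenvalues satisfy*
$$\Big|\lambda'-\lambda-\frac{\mathbf 1^\top(Z'-Z)\mathbf 1}D\Big|\le\frac{3\gamma}D\sum_{i,j}|Z'_{ij}-Z_{ij}| .$$

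*Proof.* Let $W=\sum_{k\ge0}(P^k-\mathbf 1\mathbf 1^\top/D)$. Then $\|W\|_\infty\le\mu$, $\mathbf 1^\top W=0$ and $(I-P)W=I-\mathbf 1\mathbf 1^\top/D$.

On the compact convex set of real $y\perp\mathbf 1$ with $\|y\|_\infty\le\gamma$, put $\kappa(y)=\mathbf 1^\top Z(\mathbf 1+y)/D$ and consider the map
$$y\mapsto\Lambda^{-1}W\big(Z\mathbf 1+Zy-\kappa(y)y\big).$$
Since $|\kappa(y)|\le2\|Z\|_\infty$, the image has sup norm at most $\gamma/2+3\gamma/8$. By Brouwer's theorem there is a fixed point. Multiplying the fixed-point equation by $\Lambda(I-P)$ gives
$$\Lambda(I-P)y=Z(\mathbf 1+y)-\kappa(y)(\mathbf 1+y).$$
So $u=\mathbf 1+y$ is an eigenvector, with eigenvalue $\Lambda+\kappa(y)$.

For two such eigenvectors, $(\lambda'-\lambda)\,u^\top u'=u^\top(Z'-Z)u'$. Since $|u^\top u'-D|\le\gamma^2D$, each ratio $Du_iu'_j/(u^\top u')$ lies within $3\gamma$ of $1$. The second claim follows. ∎

Now let $x=(x_1,\dots,x_m)$ be uniform in $(\{\pm1\}^r)^m$. A *datum* is a coordinate $x_{al}$, or an inner product $\langle x_a,x_{a'}\rangle$ with $a\ne a'$. We write $\mathbb E_a$ for the average over $x_a$ with the other blocks $x_{-a}$ fixed. For $\sigma\in\{\pm1\}^r$, let $\sigma x$ be the result of multiplying every block coordinatewise by $\sigma$. We consider functions
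$$\chi(x)=\omega(x)\exp\Big(\frac{\mathrm i\pi}4\sum_{a,l}x_{al}\Big),\qquad|\omega|=1,\quad\omega(\sigma x)=\omega(x)\ \text{ for all }\sigma. \tag{4}$$

**Lemma 6 (Direct sum for Gram matrices).** *Suppose an algorithm makes $T$ queries, and the answer to each query label is a known function of at most one datum. Let $\psi_x$ be its purified final state. Let $Q$ be an operator with $|\langle\phi,Q\phi\rangle|\le\|\phi\|^2$ for all $\phi$, and put $f(x)=\langle\psi_x,Q\psi_x\rangle$. If $\chi$ has the form (4) and*
$$\mathbb E\,\big|\mathbb E_a[\bar\chi f]\big|\ge3/4\quad\text{for every }a,$$
*then $T=\Omega(mr/\log(2mr))$.*

*Proof.* **Counting queries to one block.** Fix $a$ and $x_{-a}$. Let $\mathcal F_k$ be the span of all functions of $x_a$ that depend on at most $k$ data. These spaces increase from the constants, at $k=0$, to all functions, at $k=r$. Fewer than $m+r$ data involve $x_a$, and each takes at most $r+1$ values. Hence
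$$\dim\mathcal F_k\le B^k,\qquad B=(m+r)(r+1).$$

View the state of the algorithm as a unit vector $\Psi:x\mapsto\psi_x$ in $L^2$ of the uniform measure. Let $\Pi^a_k$ project onto $\mathcal F_k$ for each fixed $x_{-a}$, and put
$$\mathsf N_a=\sum_{k\ge0}(I-\Pi^a_k).$$
Initially $\mathsf N_a\Psi=0$. Input-independent unitaries commute with $\mathsf N_a$.

A query is a direct sum, over labels, of unitaries $U$. If the datum of the label does not involve $x_a$, then $U$ commutes with $\mathsf N_a$. Otherwise $U$ maps the range of $\Pi_k^a$ into that of $\Pi^a_{k+1}$. This gives $U^*\Pi^a_{k+1}U\succeq\Pi_k^a$, and so $U^*\mathsf N_aU\preceq\mathsf N_a+I$. A datum involves at most two blocks. The final state therefore satisfies $\sum_a\langle\Psi,\mathsf N_a\Psi\rangle\le2T$.

Fix $a$ with $\langle\Psi,\mathsf N_a\Psi\rangle\le2T/m$. Put $\Phi=\Pi^a_k\Psi$ and $g(x)=\langle\Phi_x,Q\Phi_x\rangle$. We have $\mathsf N_a\succeq(k+1)(I-\Pi_k^a)$ and $\|Q\|\le2$, so Cauchy–Schwarz gives
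$$\mathbb E|f-g|\le4\|\Psi-\Phi\|\le4\sqrt{\frac{2T}{m(k+1)}}. \tag{5}$$

**Symmetry.** It remains to show that $g$ correlates poorly with $\chi$. If $x$ and $x'$ agree outside block $a$, then
$$\mathbb E_\sigma\,\chi(\sigma x)\overline{\chi(\sigma x')}=\omega(x)\overline{\omega(x')}\prod_l\cos\frac{\pi(x_{al}-x'_{al})}4=\begin{cases}1&x=x',\\0&x\ne x'.\end{cases} \tag{6}$$

First take $k=0$. Then $g$ does not depend on $x_a$, and $|g|\le1$. Since $\sigma x$ is uniform, (6) gives $\mathbb E|\mathbb E_a\chi|^2=2^{-r}$. Hence $3/4\le2^{-1/2}+4\sqrt{2T/m}$, and $T=\Omega(m)$. This settles the case $r<16$.

For $r\ge16$, take $k=\lfloor r/(4\log_2B)\rfloor$. For fixed $x_{-a}$, regard the projector onto $\mathcal F_k$ as a $2^r\times2^r$ matrix $\Pi$. Its trace is at most $2^{r/4}$. Call $y\in\{\pm1\}^r$ *light* if $\Pi_{yy}\le2^{-r/2}$. All but a fraction $2^{-r/4}$ of the points are light.

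Let $\Delta$ be the diagonal matrix with entry $\bar\chi(y,x_{-a})$ at light $y$, and $0$ elsewhere. Since $\Phi=\Pi\Phi$ and $\mathbb E_a\|\Phi_x\|^2\le1$,
$$\big|\mathbb E_a[\bar\chi g\,1_{\rm light}]\big|\le2\|\Pi\Delta\Pi\|_F,\qquad\|\Pi\Delta\Pi\|_F^2=\sum_{y,y'}|\Pi_{yy'}|^2\,\Delta_{yy}\overline{\Delta_{y'y'}} .$$
The data of $\sigma x$ equal those of $x$ up to fixed signs. Replacing $x_{-a}$ by $\sigma x_{-a}$ therefore only relabels $\Pi$ and the light points, by $y\mapsto\sigma y$. Averaging over $\sigma$ and using (6), we get
$$\mathbb E\|\Pi\Delta\Pi\|_F^2=\mathbb E\sum_{y\text{ light}}\Pi_{yy}^2\le2^{-r/2}\,2^{r/4}=2^{-r/4}.$$

We use $|f|\le1$ on the points that are not light, and (5) on the others. This gives
$$\frac34\le2^{-r/4}+2\cdot2^{-r/8}+4\sqrt{\frac{2T}{m(k+1)}} .$$
The first two terms sum to at most $9/16$. So $T=\Omega(m(k+1))=\Omega(mr/\log B)$. ∎

*Proof of Theorem 4.* **The common construction.** Let $L\ge4$ and $b$ be powers of two with $5b\le s$ and $D=2Lb\le N/2$. Take a simple cubic graph on $2L$ vertices whose spectral gap is at least an absolute constant [HLW06]. Let $A$ be its adjacency matrix. Replace each vertex by a group of $b$ indices, and put
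$$P=\frac{I+A/3}2\otimes\frac{\mathbf 1\mathbf 1^\top}b .$$
This matrix is PSD and stochastic, with $\operatorname{Tr}P=L$ and $\|P\|_F^2\le L$. The $k$-th term of (3) is at most $\min\{2,\sqrt D\,e^{-\Omega(k)}\}$, so we can take $\mu=\Theta(\log D)$.

The complement of the graph has degree $2L-4\ge L$. By Dirac's theorem it has a Hamilton cycle, and hence a perfect matching. This pairs the groups into $L$ non-adjacent pairs, each with a *left* and a *right* group.

The Hamiltonian is $H=\Lambda P+Z(x)$, padded with zeros to dimension $N$, where $Z(x)$ is block diagonal over the pairs. Each row is supported in five fixed groups, so the position oracle can be taken independent of $x$. In both families below we will check four properties.

- (i) The weights do not depend on $x$, and each entry is a known function of at most one datum.
- (ii) The function $\chi(x)=\exp(\mathrm it\,\mathbf 1^\top Z(x)\mathbf 1/D)$ has the form (4).
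- (iii) Lemma 5 applies, with $\gamma\le1/100$, on a set of *good* inputs of probability at least $0.99$. Write $\lambda(x)$ for the eigenvalue.
- (iv) The phase $t\lambda(x)-t\,\mathbf 1^\top Z(x)\mathbf 1/D$ differs by at most $0.1$ between good inputs that agree outside one block.

These properties give a lower bound as follows. Let $|o\rangle$ be a padding index and $|e\rangle=\mathbf 1/\sqrt D$. Run the simulation on $(|o\rangle+|e\rangle)/\sqrt2$, and take $Q=2|o\rangle\langle e|\otimes I$. Then $f(x)$ is within $0.02$ of $\langle e|e^{\mathrm iHt}|e\rangle$.

For good $x$, the squared overlap of $|e\rangle$ with the normalized eigenvector is at least $1-\gamma^2$, so $|f(x)-e^{\mathrm it\lambda(x)}|\le0.03$. By (iv), on good inputs $\bar\chi f$ is within $0.13$ of a number of modulus one that depends only on $x_{-a}$. Hence $\mathbb E|\mathbb E_a[\bar\chi f]|\ge1-0.13-0.02>3/4$. Lemma 6 gives $T=\widetilde\Omega(mr)$.

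**The Hermitian family.** Take $r=1$ and $m=Lb^2$. On each pair let
$$Z=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},$$
where $X$ holds $b^2$ of the hidden signs. Put $\gamma=1/100$, $\Lambda=200\mu b$ and $t=\pi D/8$.

The supports of $Z$ and $P$ are disjoint, so the row norms do not depend on $x$. This gives (i). Property (ii) holds with $\omega=1$. Since $\|Z\mathbf 1\|_\infty\le\|Z\|_\infty=b$, every input is good. Flipping one sign gives $\sum|Z'_{ij}-Z_{ij}|=4$, so the phase in (iv) changes by at most $12\gamma t/D<0.1$. Therefore
$$t\|H\|_F=O(n\,b^2L^{3/2}),\qquad T=\widetilde\Omega(Lb^2). \tag{7}$$

**The PSD family.** Let $r\le b$ be a power of two, and let $m=Lb$. Give each left index $a$ its own hidden vector $x_a\in\{\pm1\}^r$. Give the indices of each right group the standard basis vectors of $\mathbb R^r$ scaled by $\sqrt r$, each used $b/r$ times. On each pair, let $Z$ be the Gram matrix of these $2b$ vectors. Then $H\succeq0$ and $Z_{ii}=r$, so (i) holds.

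Put $t=\pi D\sqrt r/(8b)=\pi L\sqrt r/4$. The contribution of one pair to $\mathbf 1^\top Z\mathbf 1$ is
$$\Big\|\sum_ax_a+\frac b{\sqrt r}\mathbf 1\Big\|^2=\Big\|\sum_ax_a\Big\|^2+b^2+\frac{2b}{\sqrt r}\sum_{a,l}x_{al},$$
where $a$ ranges over its left group. The first two terms on the right are invariant under $x\mapsto\sigma x$. This gives (ii).

Let $\ell=c_0\sqrt{\log D}$ for a large constant $c_0$. Call $x$ good if $|\langle x_a,x_{a'}\rangle|\le\ell\sqrt r$ for all $a\ne a'$, and $\|Z\mathbf 1\|_\infty\le3\ell b$. The row sums of $Z$ at a left index $a$, and at a right index carrying the $l$-th basis vector, are
$$r+\sum_{a'\ne a}\langle x_a,x_{a'}\rangle+\frac b{\sqrt r}\sum_lx_{al}\qquad\text{and}\qquad b+\sqrt r\sum_{a'}x_{a'l},$$
where $a'$ ranges over the left group of the pair. The three sums consist of $r(b-1)$, $r$ and $b$ independent signs. Since $r\le b$, Hoeffding's inequality and a union bound over $O(D^2)$ events show that $x$ is good with probability at least $0.99$.

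Put $\gamma=1/(100r\ell)$ and $\Lambda=600\mu\ell^2br$. Then $\gamma\Lambda/(2\mu)=3\ell b$ and $\|Z\|_\infty\le2br\le\Lambda/(8\mu)$, which gives (iii).

Two good inputs that agree outside one block give matrices that differ in at most $4b$ entries, each by at most $2\ell\sqrt r$. The phase in (iv) thus changes by at most
$$\frac{3\gamma t}D\cdot8b\ell\sqrt r=3\pi\gamma r\ell<0.1 .$$
Since $\operatorname{Tr}H=\Lambda L+Dr$, we obtain
$$t\operatorname{Tr}H=O(n^2L^2b\,r^{3/2}),\qquad T=\widetilde\Omega(Lbr). \tag{8}$$

**Choice of parameters.** Let $\tau'=c\tau/n^2$ for a small constant $c$. If $\tau'<16$, the theorem only asserts that at least one query is needed, which is clear. Otherwise let $b_0=\Theta(s)$ be the largest power of two with $5b_0\le s$ and $16b_0\le N$.

For (a), start from $L=4$ and $b=1$. Double $b$ until it reaches $b_0$, and then double $L$ until it reaches $N/(4b_0)$. Stop early if the next doubling would violate $b^2L^{3/2}\le\tau'$. According to whether we stop in the first stage, in the second, or at the end, $Lb^2$ has order
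$$\tau',\qquad(s\tau')^{2/3}\qquad\text{or}\qquad sN.$$
Now apply (7).

For (b), start from $L=4$ and $b=r=1$. Double $b$ up to $b_0$, then $r$ up to $b_0$, then $L$ up to $N/(4b_0)$, subject to $L^2br^{3/2}\le\tau'$. Then $Lbr$ has order
$$\tau',\qquad s^{1/3}\tau'^{\,2/3},\qquad s^{3/4}\tau'^{\,1/2}\qquad\text{or}\qquad sN .$$
Now apply (8). ∎

## 7 Application to density matrix simulation

For a density matrix we have $\tau=t$. We can now state the consequences announced in Section 1.2.

**Theorem 5 (Density matrix exponentiation).**

*(a) For $N\le t\le N^{5/2}$, implementing $e^{\mathrm i\rho t}$ to error $1/100$ for an arbitrary $N\times N$ density matrix, using entry queries alone, has query complexity $\widetilde\Theta(N^{1/3}t^{2/3})$.*

*(b) If $\rho$ has at most $s$ non-zero entries per row and $t\ge\sqrt s$, then $\widetilde O(s^{-1/4}\sqrt t)$ copies of $\rho$ and $\widetilde O(s^{3/4}\sqrt t)$ entry and position queries suffice. No weight oracle is needed.*

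*(c) For every $\alpha<1$ there is a constant $\epsilon>0$ with the following property. For row-searchable density matrices with $s=5$ on $O(\log t)$ qubits, estimating one entry of $e^{\mathrm i\rho t}$ to within $\epsilon$ requires $\Omega(t^\alpha)$ classical queries, while $\widetilde O(\sqrt t)$ quantum queries suffice.*

*Proof.* For (a), take $s=N$, so that the position oracle is trivial. Reading the diagonal takes $N\le N^{1/3}t^{2/3}$ queries and replaces the weight oracle. Apply Theorems 2 and 4. A hard instance becomes a density matrix after rescaling to time $t$ and adding a known diagonal entry at an unused padding index.

For (b), the thresholded variant of Algorithm 1 uses the weights only to sample $M=\widetilde O(s^{-1/4}\sqrt t)$ indices from the diagonal. Measuring copies of $\rho$ in the computational basis gives these samples.

For (c), the quantum bound follows from Theorem 2 and the Hadamard test, since $0\oplus\rho$ generates the controlled evolution. The classical bound is a standard clock reduction, as in [MS24].

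Fix $k\ge2$ with $1-1/k>\alpha$. Let $Z_1,\dots,Z_k$ be unknown diagonal sign matrices of size $K$, and let $\mathsf H$ be the Hadamard transform. Put
$$\varphi=\langle0|\mathsf HZ_1\mathsf H\cdots Z_k\mathsf H|0\rangle .$$
Bansal and Sinha [BS21] proved that distinguishing $\varphi\ge2^{-5k}$ from $|\varphi|\le2^{-5k-1}$ takes $K^{1-1/k}/\operatorname{polylog}K$ randomized queries.

Write this circuit as $U_g\cdots U_1$ with $g=O(\log K)$, where each $U_j$ is a one-qubit Hadamard gate or one of the sign matrices. Put
$$H=\frac g2I+\frac12\sum_{j=1}^g\sqrt{j(g+1-j)}\,\big(|j\rangle\langle j-1|\otimes U_j+|j-1\rangle\langle j|\otimes U_j^*\big).$$
Conjugation by $\sum_j|j\rangle\langle j|\otimes U_j\cdots U_1$ identifies $H$ with $(g/2+S_x)\otimes I$, where $S_x$ is the spin-$g/2$ operator. Hence $H\succeq0$ and $\langle g,0|e^{\mathrm i\pi H}|0,0\rangle=(-1)^g\varphi$.

Each row of $H$ has at most five non-zero entries. The pattern and the diagonal are known, and each entry depends on at most one hidden sign. Take $\rho=H/\operatorname{Tr}H$, padded with zeros, together with $t=\pi\operatorname{Tr}H=O(K\log^2K)$ and $\epsilon=2^{-5k-3}$. Intermediate values of $t$ are handled by padding the trace as in (a). ∎
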